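# Fiducial Distributions without Semirelevant Bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop model on $\mathbb R^d$ is here given by a continuous pivot that has a positive continuous density and is continuously invertible in the data and in the parameter. It is proved that for $d\le2$ there is always a bounded bet which is fair according to the fiducial, but has positive expected gain for every parameter value. The same holds for group models on noncompact connected Lie groups. For every $d\ge3$ a smooth loop model is constructed where no such bet exists, and where the fiducial mean is admissible under quadratic loss. The model and its fiducial can be taken arbitrarily close, uniformly in total variation, to those of the normal location problem. For loops where the displacement is bounded by a multiple of the noise, the critical decay exponent of an invariant prior density is $0$ for $d=1$, $1$ for $d=2$, and $d$ for $d\ge3$.

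## 1 Introduction

A bet against an inference is called semirelevant if the statistician must accept it, although the expected gain of the opponent is never negative and is sometimes positive. The concept grew out of the demand by Fisher (1956) that fiducial statements should allow no recognizable subsets. It was developed by Buehler (1959), Wallace (1959), Pierce (1973), and Robinson (1979a). The posterior from a proper prior with a positive density is safe from such bets, but it does not in general give exact confidence. A pivotal fiducial gives exact confidence, but the standard examples are not safe. The question considered here is whether a fiducial on $\mathbb R^d$ can have both properties.

The natural candidates are the fiducials that are also posteriors. Lindley (1958) showed that the regular cases on the real line are the transformed location models. Fraser (1961) obtained fiducial posteriors from groups, and Taraldsen and Lindqvist (2015) obtained them from any loop with an invariant measure. The latter authors observed that the prior is always improper on the line, and asked whether Lindley's reduction to a group extends to more general loops. Bivariate examples by Tukey (1957) and Brillinger (1962) had already shown that the one-dimensional theory does not carry over unchanged. Dawid (2020) reviews the subject. Invariant and quasi-invariant measures on loops have since been studied by Ludkowski (2018) and Inoué (2026).

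The closest earlier betting results known to us concern groups. Bondar (1977) and Hooper (1984) used amenability to exclude bets with a gain bounded away from zero, which is a weaker protection. Semirelevant bets exist already in the normal location problem; see Buehler (1959) and Robinson (1979b) for location and scale problems. From dimension three the fiducial mean in the normal location problem is also inadmissible (Stein, 1956).

Theorem 1 shows that no choice of pivot removes the bets in one or two dimensions, and that no noncompact connected Lie group does so in any dimension. The main result is Theorem 2. It shows that from dimension three an arbitrarily small non-associative perturbation of the normal location model removes both the bets and the Stein effect, while the pivot remains exact.

## 2 Bets against the fiducial

The fiducial models below are simple and pivotal in the sense of Dawid and Stone (1982). The parameter space, the sample space, and the Monte Carlo space all equal a connected manifold $G$. Except in the group case, $G=\mathbb R^d$.

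**Definition 1 (Loop model).** A loop model is given by a continuous function $\tau:G\times G\to G$ and a random element $U$ whose law $\nu$ has a positive continuous density and does not depend on $\theta$. The equation $t=\tau(u,\theta)$ is required to have unique solutions $\hat\theta(u,t)$ and $\hat u(t,\theta)$, both continuous. The sampling law $P^\theta$ is the law of $\tau(U,\theta)$, and the fiducial $Q^t$ is the law of $\hat\theta(U,t)$. The model is smooth if $\tau,\hat\theta,\hat u$ are infinitely differentiable. It is a group model if $G$ is a Lie group and $\tau(u,\theta)=\theta u$.

An identity element is not required, since a change of variables provides one. For any Borel set $A$, the region $\{\theta:\hat u(t,\theta)\in A\}$ has both fiducial probability and coverage probability equal to $\nu(A)$.

Write $\tau_u=\tau(u,\cdot)$. A $\sigma$-finite prior $\pi$ is invariant if every $\tau_u$ preserves it. The substitution $t=\tau_u(\theta)$ then shows that the joint law of parameter and data is

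$$\Pi(d\theta,dt)=\pi(d\theta)P^\theta(dt)=\pi(dt)Q^t(d\theta).\tag{1}$$

The fiducial is hence the posterior. This is a case of Theorem 1 of Taraldsen and Lindqvist (2015).

**Definition 2 (Semirelevant bet).** A bet is a bounded Borel function $\phi(\theta,t)$, interpreted as the gain of the opponent. It is acceptable if $\int\phi(\theta,t)Q^t(d\theta)\le0$ for all $t$, and fair if equality holds for all $t$. Its expected gain is $E^\theta\phi=\int\phi(\theta,t)P^\theta(dt)$. An acceptable bet is semirelevant if $E^\theta\phi\ge0$ for all $\theta$, with strict inequality on a set of positive Lebesgue measure.

The same definition is used when $Q^t$ is a posterior. Null sets must be disregarded, since the indicator of a single parameter value would otherwise qualify against any continuous distribution.

The classical bets are included. If $A(t)$ is a region with fiducial probability $\gamma$, and $S$ is a set of observations, then $\pm1_S(t)\{1_{A(t)}(\theta)-\gamma\}$ are fair bets. They compare $\gamma$ with the conditional coverage given $T\in S$. Conversely, any fair bet $\phi$ defines a randomized region with fiducial probability $\gamma\in(0,1)$: Include $\theta$ with probability $\gamma-c\phi(\theta,t)$, where $c>0$ is small. The coverage is $\gamma-cE^\theta\phi$.

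The first result is the obstruction. It assumes neither smoothness nor the existence of an invariant prior.

**Theorem 1.** *Consider a loop model on $\mathbb R$ or $\mathbb R^2$, or a group model on a noncompact connected Lie group. There is a fair bet $\phi$ with $E^\theta\phi>0$ for every $\theta$.*

The next results involve a condition on $\tau$ and a condition on a prior density $w$. For some constant $C$, and all $u,\theta$,

$$|\tau(u,\theta)-\theta|\le C|u|,\tag{2}$$

$$C^{-1}(1+|\theta|)^{-a}\le w(\theta)\le C(1+|\theta|)^{-a}.\tag{3}$$

**Theorem 2.** *Let $d\ge3$, $0<a<d$, and $\varepsilon>0$. There is a smooth loop model on $\mathbb R^d$ with $U\sim N(0,I)$ which satisfies (2), has an invariant prior with a smooth density satisfying (3), and obeys*

$$\sup_\theta\|P^\theta-N(\theta,I)\|_{TV}\le\varepsilon,\qquad \sup_t\|Q^t-N(t,I)\|_{TV}\le\varepsilon .$$

*If $a>d-1$, then there is no semirelevant bet against the fiducial, and the fiducial mean is an admissible estimator of $\theta$ under quadratic loss.*

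The two results lead to a sharp limit on the decay of an invariant prior.

**Theorem 3.** *Let $a_d$ be the supremum of the numbers $a$ for which some loop model on $\mathbb R^d$ satisfying (2) has an invariant prior satisfying (3). Then*

$$a_1=0,\qquad a_2=1,\qquad a_d=d\quad(d\ge3).$$

*The values are the same if only smooth models are allowed.*

Theorem 1 is proved in Sections 4 and 5.1. The proofs of Theorems 2 and 3 are completed in Section 7. The location problem is considered first, since it shows what the construction must achieve.

## 3 The location problem

### 3.1 The uniform prior

Let $\tau(u,\theta)=\theta+u$ with $U\sim N(0,I)$. The fiducial is $N(t,I)$, and the bet

$$\phi(\theta,t)=1(t_1>0)\operatorname{sign}(t_1-\theta_1)$$

is fair. Its expected gain is $\Pr(U_1>|\theta_1|)$, which is positive for every $\theta$.

This would be impossible if the joint law in (1) were finite, since the two orders of integration would give different signs. With an infinite law one must integrate over a large ball. The discrepancy is then carried by the pairs $(\theta,t)$ that lie on opposite sides of its boundary.

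### 3.2 Priors with light tails

The boundary term disappears if the prior decays fast enough. The following truncation argument is of the kind used by Blyth (1951) and Eaton (1992). Let $B_r$ be the closed ball of radius $r$ about the origin.

**Lemma 1.** *Assume that $T=\tau(U,\theta)$ with $U\sim N(0,I)$, that (2) holds, and that the prior satisfies (3) with $a>d-1$. There is then no semirelevant bet against the posterior.*

*Proof.* The prior density of $|\theta|$ is bounded and tends to zero at infinity. The prior mass of $\{\theta:\big||\theta|-r\big|\le C|u|\}$ is therefore at most a constant times $|u|$, and it tends to zero as $r\to\infty$. Dominated convergence gives

$$\int(1+|u|)^2\,\pi\{\theta:\big||\theta|-r\big|\le C|u|\}\,\nu(du)\to0.\tag{4}$$

By (2) it follows that $\Delta_r=\Pi(B_r\times B_r^c)+\Pi(B_r^c\times B_r)\to0$.

An acceptable bet has a nonpositive $\Pi$-integral over $\mathbb R^d\times B_r$. Hence

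$$\int_{B_r}E^\theta\phi\;\pi(d\theta)=\int_{B_r\times\mathbb R^d}\phi\,d\Pi\le\Delta_r\sup|\phi|\to0 .$$

If $E^\theta\phi\ge0$ everywhere, it must vanish almost everywhere. ∎

Lemma 1 and Theorem 1 give a two-dimensional impossibility result of Lindley's type. Consider the model $N(\theta,I)$ on $\mathbb R^2$ with the improper prior density $(1+|\theta|)^{-a}$, where $1<a\le2$. The posterior is not the fiducial of any loop model for this sampling law.

Priors with light tails are easy to write down, and their good properties in the normal model are well known (Brown, 1971). The difficulty in Theorem 2 is to make such a prior invariant for a loop.

## 4 One- and two-dimensional fiducial inference

The following form of the plane translation lemma of Brouwer (1912) is needed. It is the case of a single disc in Proposition 1.3 of Franks (1988).

> Let $g$ be an orientation preserving homeomorphism of $\mathbb R^2$ without fixed points. If an open disc $D$ satisfies $g(D)\cap D=\emptyset$, then the sets $g^n(D)$, $n\in\mathbb Z$, are pairwise disjoint.

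The corresponding statement for intervals on the line follows from monotonicity.

*Proof of Theorem 1 for loop models.* Put $g_{uv}=\tau_u\circ\tau_v^{-1}$. This homeomorphism preserves orientation, since moving $u$ to $v$ gives an isotopy to the identity. It has no fixed point when $u\ne v$, since $\hat u$ is unique.

Let $D_1,D_2,\ldots$ list the open discs, or intervals, with rational center and radius. Let $\chi_j(u,v)$ be the indicator of the closed set of pairs for which $g_{uv}(D_j)\cap D_j=\emptyset$. Define the Borel function

$$h(u,v,t)=\sum_{j\ge1}2^{-j}\chi_j(u,v)\sum_{n\ge1}1_{D_j}(g_{uv}^{-n}t).$$

The translation lemma gives $0\le h\le1$. For $u\ne v$,

$$h(u,v,g_{uv}t)-h(u,v,t)=\sum_{j\ge1}2^{-j}\chi_j(u,v)1_{D_j}(t)>0,\tag{5}$$

because a sufficiently small disc containing $t$ is disjoint from its image.

Define

$$\psi(u,t)=\int\{h(u,v,t)-h(v,u,t)\}\,\nu(dv),\qquad \phi(\theta,t)=\psi(\hat u(t,\theta),t).$$

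Then $|\phi|\le1$. The fiducial expectation of $\phi$ is $\int\psi(u,t)\nu(du)$, which vanishes by antisymmetry. The expected gain is $\int\psi(u,\tau_u\theta)\nu(du)$. Interchanging $u$ and $v$ in the second term gives

$$E^\theta\phi=\iint\{h(u,v,\tau_u\theta)-h(u,v,\tau_v\theta)\}\,\nu(du)\nu(dv).$$

Since $\tau_u\theta=g_{uv}\tau_v\theta$, the integrand is positive for $u\ne v$ by (5). ∎

The proof only requires that the three spaces are homeomorphic to $\mathbb R^d$, $d\le2$, and that $\nu$ is not a point mass. It applies in particular to Fisher's fiducial for the correlation coefficient. It also applies to every pivot of this kind for the normal model with unknown mean and variance, whether it is equivariant or not.

## 5 Group and loop models

### 5.1 The group case

*Proof of Theorem 1 for group models.* A noncompact connected Lie group has a closed subgroup isomorphic to $\mathbb R$ (Iwasawa, 1949). There is therefore an element $g$ that generates an infinite discrete subgroup. Choose an open neighborhood $W$ of the identity with $g^n\notin W^{-1}W$ for $n\ne0$, and cover $G$ by countably many sets $D_j=\theta_jW$. For each $j$ the sets $D_jg^n$ are pairwise disjoint. The function

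$$h(\theta)=\sum_{j\ge1}2^{-j}\sum_{n\ge1}1_{D_j}(\theta g^{-n})$$

is hence bounded, and $h(\theta g)>h(\theta)$ for all $\theta$.

Let $f$ be the density of $\nu$, and let $p$ be a continuous probability density with compact support, both with respect to left Haar measure. The function

$$\psi(u,t)=\{p(g^{-1}u)\,h(tu^{-1}g)-p(u)\,h(tu^{-1})\}/f(u)$$

is bounded. The substitution $u=gv$ in the first term gives $\int\psi(u,t)\nu(du)=0$. The bet $\phi(\theta,t)=\psi(\theta^{-1}t,t)$ is thus fair, and $E^\theta\phi=h(\theta g)-h(\theta)>0$. ∎

### 5.2 Proper priors

Theorem 2 cannot be obtained from a proper prior. The observation of Taraldsen and Lindqvist on impropriety holds in all dimensions.

**Lemma 2.** *The fiducial of a loop model on $\mathbb R^d$ is never the posterior from a proper prior.*

*Proof.* Assume that it is, and let $m$ be the marginal law of $T$. The conditional law of $U=\hat u(T,\Theta)$ given $T$ is then $\nu$. Hence $U$ is independent of $T$, and it is also independent of $\Theta$. For a continuous $f$ with compact support this gives

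$$\int f(\tau(u,\theta))\,\pi(d\theta)=\int f\,dm\quad\text{for $\nu$-almost all }u .$$

Each map $u\mapsto\tau(u,\theta)$ is a homeomorphism, so the left side tends to zero as $|u|\to\infty$ by dominated convergence. Since $\nu$ has unbounded support, $\int f\,dm=0$ for all such $f$. This is impossible for a probability measure. ∎

### 5.3 The fiducial mean

**Lemma 3.** *Assume that a smooth loop model with $U\sim N(0,I)$ satisfies (2), and has an invariant prior satisfying (3) with $a>d-1$. The fiducial mean $\delta(t)$ is then admissible under quadratic loss.*

*Proof.* By (2), $\delta(t)-t$ is bounded, and $|\theta-\delta(t)|\le C'(1+|u|)$ when $t=\tau(u,\theta)$. The risk of $\delta$ is therefore bounded, and $\int|\theta-\delta(t)|^2Q^t(d\theta)$ is bounded by a constant $C''$.

By convexity it is enough to consider nonrandomized competitors. Assume that the risk of $\delta+k$ is nowhere larger than that of $\delta$. Then $E^\theta|k(T)|^2$ is bounded, and

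$$E^\theta|k(T)|^2\le2E^\theta\{k(T)\cdot(\theta-\delta(T))\}.$$

Put

$$q(t)=Q^t(B_r)>0,\qquad m(t)=\int_{B_r}(\theta-\delta(t))\,Q^t(d\theta),\qquad I_r=\int|k|^2q\,d\pi .$$

Integration over $\theta\in B_r$ and (1) show that $I_r$ is finite and at most $2\int k\cdot m\,d\pi$. The Cauchy–Schwarz inequality gives $I_r\le4\int|m|^2q^{-1}d\pi$.

For $t\in B_r$, write $m=\int(1_{B_r}-q)(\theta-\delta)\,dQ^t$ to obtain $|m|^2\le C''q(1-q)$. For $t\notin B_r$, use $|m|^2\le q\int_{B_r}|\theta-\delta|^2dQ^t$. It follows that

$$I_r\le4C''\,\Pi(B_r^c\times B_r)+4\int_{B_r\times B_r^c}|\theta-\delta(t)|^2\,d\Pi .$$

The right side tends to zero by (4), while $I_r$ increases to $\int|k|^2d\pi$. Hence $k=0$ almost everywhere. Every $P^\theta$ has a density, so the two risk functions are equal. ∎

## 6 Divergence-free frames

The maps $\tau_u$ in Theorem 2 will be flows of vector fields that preserve the prior. For small $u$ this calls for $d$ pointwise independent fields. They must stay independent while the flow across large spheres, weighted by the prior, tends to zero.

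This is arranged by letting the fields rotate rapidly so that their local mean vanishes. The method is convex integration, and its use for divergence-free frames in dimension at least three is due to Gromov (1986, Section 2.4). A version with nearly orthonormal frames and a prescribed mean is needed here, and it is proved in full.

Matrices are $d\times d$ and carry the operator norm. The divergence acts on columns, $(\operatorname{div}F)_k=\sum_i\partial_iF_{ik}$. Periodic means $2\pi$-periodic in each coordinate. With $\operatorname{adj}A=(\det A)A^{-1}$, the Piola identity states that $\operatorname{div}\operatorname{adj}D\Gamma=0$ for any smooth diffeomorphism $\Gamma$.

### 6.1 Periodic frames

The first lemma is the standard correction of an oscillating field by a skew potential.

**Lemma 4.** *Let $H(x,y)$ be a smooth matrix function which is periodic in $y$, with $\operatorname{div}_yH=0$ and mean $\bar H(x)$ over $y$. There is a smooth $K(x,y)$, periodic in $y$, such that*

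$$H^N(x)=H(x,Nx)+N^{-1}K(x,Nx)$$

*satisfies $\operatorname{div}H^N=\operatorname{div}\bar H$ for all integers $N\ge1$. The function $K$ vanishes over any open set of $x$ where $H$ does not depend on $y$, and it is smooth in any additional parameters on which $H$ depends smoothly. If $H$ is also periodic in $x$, then so is $K$, and $H^N$ has the same mean as $\bar H$.*

*Proof.* Let $\Delta_y^{-1}$ be the inverse Laplacian on periodic functions with mean zero. Put

$$A_{ijk}=\Delta_y^{-1}(\partial_{y_j}H_{ik}-\partial_{y_i}H_{jk}),\qquad K_{ik}=\sum_j\partial_{x_j}A_{ijk}.$$

Since $\operatorname{div}_yH=0$, we have $\sum_j\partial_{y_j}A_{ijk}=H_{ik}-\bar H_{ik}$. Consequently

$$(H^N-\bar H)_{ik}=N^{-1}\sum_j\frac{\partial}{\partial x_j}\{A_{ijk}(x,Nx)\}.$$

This has zero divergence because $A_{ijk}=-A_{jik}$. The remaining claims follow from the formulas. ∎

Let $J_0(z)=(2\pi)^{-1}\int_0^{2\pi}\cos(z\sin x)\,dx$ be the Bessel function, and let $\zeta$ be its first positive zero. Put $c(b)=J_0(b\zeta)^2$, so that $c(0)=1$ and $c(1)=0$.

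**Lemma 5.** *Let $d\ge3$ and $\eta>0$. There is a smooth family $X_b(x)$, $0\le b\le1$, of periodic matrix fields such that $X_0=I$, $\operatorname{div}X_b=0$, the mean of $X_b$ is $c(b)I$, and every $X_b(x)$ is within $\eta$ of $SO(d)$.*

*Proof.* Read indices modulo $d$, and let $O_l(\omega)$ be the rotation by the angle $\omega$ in the plane of coordinates $l$ and $l+1$. Start with $X_b=I$. For $l=1,\ldots,d$ in turn, replace $X_b$ by the field $H^N$ of Lemma 4 with

$$H(x,y)=X_b(y)\,O_l(b\zeta\sin x_{l+2}).$$

Assume inductively that the old $X_b$ is divergence-free with a diagonal mean $D$. Then $\operatorname{div}_yH=0$ and $\bar H=D\,O_l(b\zeta\sin x_{l+2})$. This depends only on $x_{l+2}$. Its row $l+2$ is constant, because the indices $l,l+1,l+2$ are distinct when $d\ge3$. Thus $\operatorname{div}\bar H=0$, and the new field is divergence-free.

The new mean is $D$ with the entries $l$ and $l+1$ multiplied by $J_0(b\zeta)$. After $d$ steps each entry has been multiplied twice. At each step choose $N$ so large that the distance to $SO(d)$ grows by at most $\eta/d$, uniformly in $b$ and $x$. For $b=0$ the field remains $I$. ∎

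### 6.2 Frames on a shell

A radial diffeomorphism will mean a smooth diffeomorphism $x\mapsto f(|x|)x/|x|$ of $\mathbb R^d$ with $f'>0$ which is the identity near the origin. Its derivative is symmetric and positive definite. Fix a smooth nonincreasing function $e$ with $e(s)=1$ for $s\le1/2$ and $e(s)=0$ for $s\ge1$.

**Definition 3 (Shell).** A shell with exponent $a\in(0,d)$ consists of a number $\Lambda>1$, a radial diffeomorphism $\Gamma_0$, and a smooth family $F_s(x)$, $s\in\mathbb R$, $x\in\mathbb R^d$, of invertible matrices. With $\kappa=\Lambda^{-a/d}$ and $w_0=\det D\Gamma_0$, the following is required.

- **(S1)** $\operatorname{div}(w_0F_s)=0$.
- **(S2)** On a fixed neighborhood of $\{|x|\le1\}$, $\Gamma_0(x)=x$ and $F_s=I$. On a fixed neighborhood of $\{|x|\ge\Lambda\}$, $\Gamma_0(x)=\kappa x$ and $F_s=\kappa^{-e(s)}I$.
- **(S3)** $F_s=(D\Gamma_0)^{-1}$ for $s\le0$, and $F_s=F_1$ for $s\ge1$.

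The frame $F_0$ generates ordinary translations in the coordinates $\Gamma_0(x)$. The frame $F_1$ equals $I$ on both sides of the shell, although the density $w_0$ drops from $1$ to $\Lambda^{-a}$.

**Lemma 6.** *If $d=2$ and $0<a<1$, there is a shell with exponent $a$. If $d\ge3$, $0<a<d$, and $0<\eta<1$, there is a shell with exponent $a$ such that every $F_1(x)$ is within $\eta$ of $SO(d)$.*

*Proof.* Let first $d=2$, and take any $\Lambda>1$. Since $\kappa^2\Lambda>1$, there are radial diffeomorphisms $\Gamma_0,\Gamma_1$ that equal the identity near $\{|x|\le1\}$, and equal $\kappa x$ and $\kappa^2x$, respectively, near $\{|x|\ge\Lambda\}$. Define $p=p(s)\in[0,1]$ by $(1-p)\kappa+p\kappa^2=\kappa^{2-e(s)}$. A convex combination of radial diffeomorphisms is again one, and

$$F_s=w_0^{-1}\operatorname{adj}D\{(1-p)\Gamma_0+p\Gamma_1\}$$

satisfies (S1)–(S3).

Let next $d\ge3$. Make the following choices in order.

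1. Take $X_b$ from Lemma 5 with error $\eta/3$.
2. Take $\rho>1$ with $2\max_{[0,1]}|c'|/\log\rho\le\eta/3$.
3. Take $\Lambda$ with $\kappa\Lambda=\Lambda^{1-a/d}>4\rho^2$.
4. Take a radial diffeomorphism $\Gamma_0$ equal to $x$ for $|x|\le2\rho$ and to $\kappa x$ for $|x|\ge\Lambda/(2\rho)$. The previous inequality makes this possible.
5. Take a smooth $\beta:\mathbb R^d\to[0,1]$ with compact support in $\{1<|x|<\Lambda\}$, with $\beta=1$ for $\rho\le|x|\le\Lambda/\rho$, and with $|x||\nabla\beta|\le2/\log\rho$. A cutoff in the variable $\log|x|$ will do.
6. Take a smooth $b:\mathbb R\to[0,1]$ with $b(s)=0$ for $s\le0$ and $b(s)=1$ for $s\ge1/2$.

Define

$$M_s=w_0\,(D\Gamma_0)^{-e(s)},\qquad H_s(x,y)=X_{b(s)\beta(x)}(y)\,M_s(x),\qquad c_s(x)=c(b(s)\beta(x)).$$

Lemma 4 applies to $H_s$, and $\bar H_s=c_sM_s$. Put

$$E_s=\frac{(x\cdot\nabla c_s)I-x(\nabla c_s)^{\mathsf T}}{d-1},\qquad F_s=w_0^{-1}(H_s^N+E_sM_s).$$

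For (S1) it must be shown that $(c_sI+E_s)M_s$ is divergence-free. On $\{\rho<|x|<\Lambda/\rho\}$ the function $c_s$ is constant and $E_s=0$. If $s\le1/2$, then $M_s=\operatorname{adj}D\Gamma_0$ and the Piola identity applies. If $s\ge1/2$, then $c_s=0$ on this set.

On each of $\{|x|<2\rho\}$ and $\{|x|>\Lambda/(2\rho)\}$ the matrix $M_s$ is a constant multiple of $I$. Moreover,

$$(c_sI+E_s)_{ik}=\frac1{d-1}\sum_j\partial_j\{c_s\,(x_j\delta_{ik}-x_i\delta_{jk})\},$$

which is divergence-free by antisymmetry in $i,j$. The three open sets cover $\mathbb R^d$, so (S1) holds.

On open sets where $b(s)\beta=0$ we have $F_s=(D\Gamma_0)^{-e(s)}$. This gives (S2) and the first part of (S3). Nothing depends on $s$ for $s\ge1$.

Finally,

$$F_s=\{X_{b(s)\beta(x)}(Nx)+E_s+N^{-1}K_s(x,Nx)M_s^{-1}\}\,(D\Gamma_0)^{-e(s)}.$$

Here $\|E_s\|\le\eta/3$ by the choice of $\rho$. The function $K_sM_s^{-1}$ is bounded and does not depend on $N$. For large $N$ the matrix in braces is therefore within $\eta<1$ of $SO(d)$ for all $s$ and $x$. It is then invertible, and it equals $F_1$ when $s=1$. ∎

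## 7 A fundamental lemma

It remains to obtain a global loop from a shell. Space is filled with dilated copies of the shell. For a given $u$, the frame $F_1$ is used on copies that are much larger than $|u|$, and the frame $F_0$ is used on the inner copies. The first choice gives (2) and closeness to the normal model. The second makes the equation $t=\tau(u,\theta)$ solvable for $u$. The change from $F_0$ to $F_1$ is spread over many copies.

**Lemma 7.** *Let a shell with exponent $a\in(0,d)$ and a number $\eta>0$ be given. There is a smooth loop model that satisfies (2), has a smooth invariant density satisfying (3), and has $\hat\theta(u,t)=\tau(-u,t)$. There is furthermore an $r_0>0$ such that for every $\theta$ there is an $x$ with*

$$\|\partial_u\tau(u,\theta)-F_1(x)\|\le\eta\quad\text{for all }|u|\le r_0 .\tag{6}$$

*Proof.* A large number $L$ will be fixed during the proof. The constants $C$, and those implied by $O(\cdot)$, depend only on the shell.

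*The prior.* Let $S_0=B_\Lambda$, and let $S_n=\{\Lambda^n\le|\theta|\le\Lambda^{n+1}\}$ for $n\ge1$. Define

$$\Gamma(\theta)=(\kappa\Lambda)^n\,\Gamma_0(\Lambda^{-n}\theta),\qquad\theta\in S_n .$$

By (S2), adjacent formulas agree near their common boundary. Since $\kappa\Lambda>1$, $\Gamma$ is a radial diffeomorphism of $\mathbb R^d$. Its Jacobian is $w(\theta)=\Lambda^{-an}w_0(\Lambda^{-n}\theta)$ on $S_n$, and this satisfies (3).

*The flow.* For $u\ne0$ put

$$s_n(u)=\frac{n-\log_\Lambda|u|}{L}-1,\qquad \mu_n(u)=\kappa^{\sum_{j\ge n}e(s_j(u))},\qquad z_n(u)=\mu_n(u)\,u .$$

The sum is locally finite, and $0<\mu_n\le1$. For $|u|\le r_0=\Lambda^{-2L}$ all $s_n\ge1$, so $\mu_n=1$ and $F_{s_n}=F_1$. These values are also used at $u=0$. Define

$$V(u,\theta)=F_{s_n(u)}(\Lambda^{-n}\theta)\,z_n(u),\qquad\theta\in S_n .$$

The identity $\kappa^{-e(s_n)}\mu_n=\mu_{n+1}$ and (S2) show that adjacent formulas agree near their common boundary. Thus $V$ is smooth. It satisfies $|V|\le C|u|$ and $V(-u,\theta)=-V(u,\theta)$, and (S1) gives $\operatorname{div}_\theta(wV)=0$.

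Let $\tau_u$ be the time-one flow of the bounded vector field $V(u,\cdot)$. It is a diffeomorphism with inverse $\tau_{-u}$, it satisfies (2), and it preserves $w(\theta)\,d\theta$ by Liouville's theorem. What remains is (6) and the claim that $u\mapsto\tau(u,\theta)$ is a diffeomorphism.

*The maps $z_n$.* Differentiation gives

$$Dz_n=\mu_n\Big(I-\alpha_n\frac{uu^{\mathsf T}}{|u|^2}\Big),\qquad \alpha_n=\frac ad\cdot\frac1L\sum_{j\ge n}|e'(s_j)|,$$

with $\alpha_n=0$ near $u=0$. The points $s_j$ have spacing $1/L$, and $\int|e'|=1$. The Riemann sum is hence at most $1+C/L$. Since $a<d$, a large $L$ gives

$$0\le\alpha_n\le\tfrac12(1+a/d)<1\tag{7}$$

for all $n$ and $u$. In particular $Dz_0$ is invertible. Also $|z_0(u)|\to\infty$ as $|u|\to\infty$, because the derivative of $\log|z_0|$ with respect to $\log|u|$ is $1-\alpha_0$.

*Local invertibility.* Fix $(u,\theta)$, and consider the trajectory from $\theta$ to $\tau(u,\theta)$. There are two cases.

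**Case 1: Every $S_n$ met by the trajectory has $s_n(u)<0$.** Let $n$ be the largest index met. The trajectory lies in the open ball of radius $\Lambda^{n+1}$. For $u'$ near $u$ the trajectory stays in this ball, and $s_j(u')<0$ for all $j\le n$. For such $j$ we have $z_0=\kappa^jz_j$, and $D\Gamma=\kappa^j(D\Gamma_0)(\Lambda^{-j}\,\cdot)$ on $S_j$. By (S3), $V(u',\cdot)=(D\Gamma)^{-1}z_0(u')$ on the ball. Therefore

$$\tau(u',\theta)=\Gamma^{-1}(\Gamma(\theta)+z_0(u')),\tag{8}$$

and $\partial_u\tau$ is invertible.

**Case 2: The trajectory contains a point $\theta^*\in S_n$ with $s_n(u)\ge0$.** This means that $|u|\le\Lambda^{n-L}$, and it includes $u=0$. The trajectory has length at most $C\Lambda^{n-L}$. For large $L$ it therefore meets only sets $S_m$ with $|m-n|\le1$. For these, $\kappa\le\mu_m/\mu_n\le\kappa^{-1}$.

Since $|z_m||\nabla s_m|=\mu_m/(L\log\Lambda)$, we have on $S_m$

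$$\partial_uV=F_{s_m}Dz_m+(\partial_sF)_{s_m}z_m(\nabla s_m)^{\mathsf T}=F_{s_m}Dz_m+O(\mu_m/L).$$

The second term is absent for $|u|\le r_0$. By (S2) and (S3), $F$, $F^{-1}$, and each derivative of $F$ are bounded. Along the trajectory it follows that

$$\|\partial_\theta V\|\le C\Lambda^{-L},\qquad\|\partial_uV\|\le C\mu_n,\qquad\|\partial_\theta\partial_uV\|\le C\Lambda^{-n}\mu_n .$$

The last bound shows that $\partial_uV$ varies by at most $C\Lambda^{-L}\mu_n$ along the trajectory.

The derivative $\partial_u\tau$ is the value at time one of the solution of

$$\dot Z=(\partial_\theta V)Z+\partial_uV,\qquad Z(0)=0 .$$

Gronwall's inequality gives $\|Z\|\le C\mu_n$. Integration then gives $\partial_u\tau=\partial_uV(u,\theta^*)+O(\Lambda^{-L}\mu_n)$. Altogether,

$$\mu_n^{-1}\,\partial_u\tau(u,\theta)=F_{s_n}(\Lambda^{-n}\theta^*)\Big(I-\alpha_n\frac{uu^{\mathsf T}}{|u|^2}\Big)+O(1/L).\tag{9}$$

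By (7), the main term has an inverse which is bounded independently of $L,n,u,\theta$. A single large $L$ hence makes $\partial_u\tau$ invertible throughout Case 2.

*Global invertibility.* Fix $\theta$. In Case 2, $\theta$ belongs to an $S_m$ with $|m-n|\le1$. This bounds $n$, and hence $|u|$. Formula (8) therefore holds for all large $u$, and $|\tau(u,\theta)|\to\infty$ as $|u|\to\infty$.

Hadamard's theorem states that a proper smooth map of $\mathbb R^d$ into itself with everywhere invertible derivative is a diffeomorphism (Gordon, 1972). Thus $\hat u$ exists and is unique. It is jointly smooth by the inverse function theorem.

Finally, let $|u|\le r_0$ and $\theta\in S_n$. Then (9) holds with $\theta^*=\theta$, $\mu_n=1$, $\alpha_n=0$, and $F_{s_n}=F_1$. For large $L$ this is (6) with $x=\Lambda^{-n}\theta$. ∎

*Proof of Theorem 2.* Apply Lemmas 6 and 7 with the same $\eta<1/2$, and let $U\sim N(0,I)$. Replace $\tau(u,\theta)$ by $R\,\tau(u/R,\theta/R)$, where $R$ is large. The result is a smooth loop model which satisfies (2). Its invariant density $w(\theta/R)$ satisfies (3) with a new constant.

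Fix $\theta$. By (6) and Lemma 6 there is a rotation $O$ such that the diffeomorphism $\Phi(u)=O^{\mathsf T}(\tau(u,\theta)-\theta)$ has $\|D\Phi-I\|\le2\eta$ for $|u|\le Rr_0$. Also $\Phi(0)=0$. On this ball we thus have $|\Phi(u)|\le(1+2\eta)|u|$ and $|\det D\Phi|\ge(1-2\eta)^d$.

Let $\varphi$ be the standard normal density. In the coordinate $u$, the laws $P^\theta$ and $N(\theta,I)$ have the densities $\varphi(u)$ and $\varphi(\Phi(u))|\det D\Phi(u)|$. On the ball both are at least $(1-2\eta)^d\varphi((1+2\eta)u)$. Consequently

$$\|P^\theta-N(\theta,I)\|_{TV}\le1-\Big(\frac{1-2\eta}{1+2\eta}\Big)^d\Pr(|U|\le Rr_0).$$

Choose first $\eta$ small and then $R$ large to make this at most $\varepsilon$ for all $\theta$.

Since $\hat\theta(u,t)=\tau(-u,t)$ and $U$ is symmetric, $Q^t=P^t$. The same bound therefore holds for the fiducial. By (1) the fiducial is the posterior, and the claims for $a>d-1$ follow from Lemmas 1 and 3. ∎

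*Proof of Theorem 3.* Invariance and conditions (2) and (3) do not involve $\nu$, so it may be assumed that $U\sim N(0,I)$.

If $a>d$, the prior is proper after normalization. This contradicts (1) and Lemma 2, so $a_d\le d$. If $d\le2$ and $a>d-1$, then (1) and Lemma 1 exclude the bet given by Theorem 1. Hence $a_1\le0$ and $a_2\le1$.

Smooth examples give the reverse inequalities. For $d=1$ the location model has $a=0$. Lemmas 6 and 7 give every $a\in(0,1)$ for $d=2$, and every $a\in(0,d)$ for $d\ge3$. ∎

## 8 Closing remarks

Theorems 1 and 2 answer the question on reduction to a group in a strong form for $d\ge3$. When $a>d-1$, no smooth change of the parameter and of the observation turns the sampling laws and fiducials of Theorem 2 into those of a group model. Such a change would carry over the bet from Theorem 1. The extension from groups to loops therefore gives inference with a frequency property that no Lie group structure on $\mathbb R^d$ can give.

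The absence of semirelevant bets also covers all decision problems with a bounded measurable loss. If a measurable rule minimizes the fiducial expected loss, then its loss minus that of any competitor is an acceptable bet. In the models of Theorem 2 with $a>d-1$, a competitor with nowhere larger risk must hence have the same risk almost everywhere.

Three limitations should be noted. The bet in Theorem 1 is directed against a randomized region constructed from the model, and it is not claimed that a preassigned region has a recognizable subset. Theorem 3 does not decide whether the critical exponent is attained for $d\ge2$. Finally, the sampling law in Theorem 2 is only shown to be close to normal. We do not know whether the exact model $N(\theta,I)$, $d\ge3$, has a smooth loop model whose fiducial is free from semirelevant bets.
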